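# How Many Integer Variables Does Model-Free Row-Sparse PCA Need?

Claude

*Autonomous unpublished manuscript*

## Abstract

Convex integer programs certify solutions of row-sparse principal component analysis (PCA) without semidefinite constraints. For $r$ components on $k$ of $d$ features, the known second-order cone relaxations of the feasible region have approximation ratio $O(r)$. We determine how many binary variables it takes to do better. Consider mixed-integer second-order cone relaxations of size $N$ that do not depend on the data and have ratio $1+\varepsilon$ for every covariance matrix. Suppose that $N$ is at least a fixed polynomial in $d$ and $\log(2+1/\varepsilon)$, and that $r/((1+\varepsilon)\log N)\to\infty$. Then the least number of binary variables is

$$\Big(\frac12+o(1)\Big)\Big(kr-\frac{r(r+1)}2\Big)\log_2\frac{r}{\varepsilon\log_2N},$$

and a mixed-integer linear program attains it. For $\varepsilon$ bounded away from zero, unbounded integer variables save at most a factor $O(\log\log kr)$. The lower bound rests on a geometric theorem: a small conic-representable subset of the operator norm ball meets the Stiefel manifold in a set that is thin at every scale.

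## 1. Introduction

Row-sparse PCA looks for $r$ orthonormal directions of large variance that together use at most $k$ features. For a covariance matrix $A\succeq0$ of order $d$ and integers $r\le k\le d$, its value is

$$\mathrm{opt}^{\mathcal F}(A):=\max_{V\in\mathcal F}\mathrm{Tr}(V^\top AV),\qquad \mathcal F:=\{V\in\mathbb R^{d\times r}:V^\top V=I_r,\ \|V\|_0\le k\},\tag{SPCA}$$

where $\|V\|_0$ counts nonzero rows.

Wang and Dey (2020) proposed to bound this value, without any statistical model, by a convex integer program. For scalability they relax $\mathcal F$ with second-order cone constraints instead of semidefinite ones, and they prove the ratio $(1+\sqrt r)^2$. Their integer variables serve only to approximate the objective. Dey, Molinaro and Wang (2023) improved the ratio to $O(\log r)$ by returning to a semidefinite constraint.

### 1.1. "Can integer variables replace the semidefinite constraint?"

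Since the solver branches anyway, one may hope that a modest number of additional integer variables will tighten the feasible region. The following definition makes the question precise.

**Definition 1.1.** A *formulation of size $N$ with $q$ binary variables* is a set

$$\mathcal M=\{V:\ \exists\, w\in\mathbb R^p,\ z\in\{0,1\}^q\ \text{ with }\ \mathcal A(V,w,z)\in\mathcal K,\ \ \mathcal B(V,w,z)=0\}.$$

Here $\mathcal A,\mathcal B$ are affine maps with arbitrary real coefficients, and $\mathcal K$ is a product of nonnegative rays and second-order cones of total dimension at most $N$. The formulation is *linear* if only rays occur. For $\varepsilon>0$, it is a *$(1+\varepsilon)$-relaxation* if $\mathcal F\subseteq\mathcal M$ and

$$\sup_{V\in\mathcal M}\mathrm{Tr}(V^\top AV)\le(1+\varepsilon)\,\mathrm{opt}^{\mathcal F}(A)\qquad\text{for every }A\succeq0.$$

Let $q^*$ be the least number of binary variables in a $(1+\varepsilon)$-relaxation of size $N$.

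**Remark:** The parameter $\varepsilon$ may be large. Theorem 1 of Wang and Dey says that $q^*=0$ for polynomial $N$ and $1+\varepsilon=(1+\sqrt r)^2$. As in that theorem, $\mathcal M$ is fixed before $A$ is seen. Our lower bounds do not cover cuts computed from $A$.

**Our Contributions:** We determine $q^*$, including its leading constant, whenever the ratio is $o(r/\log N)$ and $N$ exceeds a fixed polynomial in $d$ and $\log(2+1/\varepsilon)$. The transition is abrupt. Ratio $O(r)$ needs no binary variables, while ratio $r/(C\log N)$, for a large absolute constant $C$, already needs $\Omega(kr)$. In this range an optimal formulation essentially writes down $V$ in binary. We also prove a lower bound for unbounded integer variables, which is nearly tight when $\varepsilon$ is bounded away from zero.

### 1.2. Literature Review

Beyond the two papers above, the closest work falls into three categories.

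The first concerns continuous formulations. Ben-Tal and Nemirovski (2001) approximate the Euclidean ball by small linear programs. For the unit-trace positive semidefinite matrices of order $m$, Fawzi (2021) proves size lower bounds of $\exp(c\sqrt m)$ for uniform approximation and $\exp(cm^{1/3})$ for approximation of the Gaussian width. Song and Parrilo (2023) extend these bounds to small semidefinite blocks, and Ghosh (2026) obtains related bounds for polynomial optimization. Fawzi's method builds on the communication bound of Klartag and Regev (2011), which was recently sharpened by C. Wang (2026). None of these results counts integer variables.

The second concerns the number of integer variables. Hildebrand, Weismantel and Zenklusen (2017), Cevallos, Weltge and Zenklusen (2018), and Schade, Sinha and Weltge (2024) give lower bounds for combinatorial polytopes. We use the idea of Cevallos et al. of removing unbounded integer variables through lattice flatness. The midpoint lemma of Lubin, Vielma and Zadik (2022) gives bounds from nonconvexity. It does not apply here, because a relaxation may contain all of $\mathrm{conv}(\mathcal F)$. We know of no earlier bound on $q^*$ of the kind proved here.

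The third supplies proof techniques. We use conic slack factorizations (Yannakakis, 1991; Gouveia, Parrilo and Thomas, 2013), rescaled in the spirit of Briët, Dadush and Pokutta (2015). Testing a factorization against a functional that imitates an expectation follows Chan, Lee, Raghavendra and Steurer (2016). Our functional involves a low-degree truncation, as in pseudo-calibration (Barak et al., 2019). Our additions are its positivity proof and its use at every scale of the Stiefel manifold.

### 1.3. Organization

Section 2 states the main theorem. Section 2.1 gives the geometric estimate, Section 2.2 the lower bound, Section 2.3 the matching formulation, and Section 2.4 the extension to general integer variables. The Appendix contains the remaining proofs.

### 1.4. Notations

Logarithms are in base 2, and $C,c>0$ are absolute constants that may change between occurrences. Throughout, $N\ge2$ and

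$$n:=kr-\frac{r(r+1)}2,\qquad t:=\log N,\qquad R:=\frac r{(1+\varepsilon)t},\qquad L:=\log\frac r{\varepsilon t}.$$

Thus $n$ is the dimension of $\mathrm{St}:=\{V\in\mathbb R^{k\times r}:V^\top V=I_r\}$. If $R\ge2$, then $r\ge2$, $n\ge kr/4$ and $L\ge\log R\ge1$.

We write $\|\cdot\|$, $\|\cdot\|_F$ and $|\cdot|$ for the operator, Frobenius and Euclidean norms. Balls are taken in the operator norm unless stated otherwise, and $\mathbb B(U,\delta)$ has center $U$ and radius $\delta$. We put $a_-:=\max(-a,0)$. The Gaussian width of $\mathcal S\subseteq\mathbb R^{k\times r}$ is $\mathrm w(\mathcal S):=\mathbb E\sup_{V\in\mathcal S}\langle G,V\rangle$, where $G$ has independent standard Gaussian entries.

## 2. Main Theoretical Results

**Theorem 1.** If $R\ge2$ and $N\ge(d+\log(2+1/\varepsilon))^C$, then

$$\Big(1-\frac C{\log R}\Big)\frac{nL}2\ \le\ q^*\ \le\ \Big(1+\frac C{\log R}\Big)\frac{nL}2 .$$

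The upper bound is attained by a linear formulation. The lower bound does not need the assumption on $N$.

For example, let $r\to\infty$ with $\log d=r^{o(1)}$, and let $N$ be a sufficiently large fixed power of $d$.

- Every fixed ratio greater than one gives $q^*=(\frac12+o(1))\,n\log r$.
- The ratio $r^{1-\alpha}$, for fixed $0<\alpha<1$, gives $q^*=(\frac\alpha2+o(1))\,n\log r$.

These conclusions hold even for $k=d$, where one semidefinite constraint gives ratio one without any integer variables.

### 2.1. Convex Pieces Are Thin at Every Scale

Call $\mathcal P\subseteq\mathbb R^{k\times r}$ an *$(N,\varepsilon)$-piece* if it has a formulation of size $N$ without integer variables and $\|V\|^2\le1+\varepsilon$ on $\mathcal P$.

Our tool is a random functional that assigns Gaussian "correlations" to pairs of coordinates. These correlations can be too large to come from any probability distribution. Nevertheless, a fixed nonnegative function almost never detects this. Let $\gamma$ be the standard Gaussian measure on $\mathbb R^k\times\mathbb R^r$, with coordinates $(u,x)$.

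**Proposition 2.1.** Let $D\ge2$ be an integer and $s_0:=10^{-5}/D$. There are linear functionals $\Lambda_G$ on $L^2(\gamma)$, depending polynomially on $G\in\mathbb R^{k\times r}$, with the following properties.

(a) For every polynomial $f$ of degree at most two,
$$\Lambda_Gf=\mathbb E_\gamma f+\sqrt{s_0}\sum_{i,j}G_{ij}\,\partial_{u_i}\partial_{x_j}f.$$

(b) For every nonnegative $f\in L^2(\gamma)$ and standard Gaussian $G$,
$$\mathbb E(\Lambda_Gf)_-^2\le e^{-D/2}\|f\|_{L^2(\gamma)}^2 .$$

Applying $\Lambda_G$ to the dual certificates of a piece gives a local width bound.

**Proposition 2.2.** Let $\mathcal P$ be an $(N,\varepsilon)$-piece, $U\in\mathbb R^{k\times r}$ and $\delta\ge\sqrt\varepsilon$. Then

$$\mathrm w\big(\mathcal P\cap\mathrm{St}\cap\mathbb B(U,\delta)\big)\le C\delta\sqrt{krt}.$$

Moreover, this set is covered by $2^{Ckr}$ balls of radius $\delta\sqrt{t/r}$.

### 2.2. Lower Bounds for Binary Formulations

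Shrinking the radius by the factor $\sqrt{r/t}$ multiplies the covering number of $\mathrm{St}$ by about $(r/t)^{n/2}$. Inside one piece, it multiplies the number of balls by only $2^{Ckr}$. This deficit accumulates over all scales down to $\sqrt\varepsilon$.

**Theorem 2.** Let $R\ge2$. If a union of $m$ many $(N,\varepsilon)$-pieces contains $\mathrm{St}$, then

$$\log m\ge\frac{nL}2-\frac{CkrL}{\log R}.$$

If the union is only required to contain one orthonormal basis of each $r$-dimensional subspace of $\mathbb R^k$, the bound holds with $r(k-r)$ in place of $n$.

The lower bound of Theorem 1 follows. Taking $A=yy^\top$ with $|y|=1$ in Definition 1.1 shows that $\|V\|^2\le1+\varepsilon$ on $\mathcal M$. Set the last $d-k$ rows to zero and fix $z$. This gives $2^q$ pieces covering $\mathrm{St}$.

**Remark:** By the second statement, data-independent symmetry breaking cannot change the order of $q^*$ when $k\ge2r$ and $R$ is large.

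### 2.3. A Matching Mixed-Integer Linear Program

The binary variables encode a support indicator $\zeta\in\{0,1\}^d$ and a matrix $U\in\mathbb R^{d\times r}$ close to $V$. We then linearize orthogonality at $U$. Put

$$\lambda^2:=\frac{112\,r}t,\qquad\delta^2:=\frac\varepsilon{2\lambda^2}.$$

Appendix D constructs polytopes $\mathcal L_m\subseteq\mathbb R^{m\times r}$ with $\mathbb B(0,1)\subseteq\mathcal L_m\subseteq\mathbb B(0,\lambda)$. The constraints are

$$\begin{gathered}\textstyle\sum_i\zeta_i\le k,\qquad|V_{ij}|\le\zeta_i,\qquad V-U\in\delta\mathcal L_d,\\ I_r-U^\top V-V^\top U+U^\top U\in\delta^2\mathcal L_r.\end{gathered}\tag{MILP}$$

**Theorem 3.** Let $R\ge2$ and $N\ge(d+\log(2+1/\varepsilon))^C$. Then (MILP) can be implemented as a linear formulation $\mathcal M\supseteq\mathcal F$ of size $N$ with at most $nL/2+Ckr$ binary variables. Every $V\in\mathcal M$ satisfies $\|V\|_0\le k$ and $\|V^\top V-I_r\|\le\varepsilon$, so $\mathcal M$ is a $(1+\varepsilon)$-relaxation.

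Furthermore, for each $A\succeq0$ there is a linear objective in the variables of the formulation whose maximum lies between $(1-\delta^2)\,\mathrm{opt}^{\mathcal F}(A)$ and $(1+\varepsilon)\,\mathrm{opt}^{\mathcal F}(A)$.

This completes Theorem 1. After division by $1-\delta^2$, the last statement also gives a dual bound for SPCA with no additive error and no further integer variables.

### 2.4. General Integer Variables

An unbounded integer variable has infinitely many values, so Theorem 2 does not apply directly.

**Theorem 4.** Replace $z\in\{0,1\}^q$ by $z\in\mathbb Z^q$ in Definition 1.1. If $R\ge C$, every $(1+\varepsilon)$-relaxation of size $N$ satisfies

$$q\ge c\,\frac{kr\log R}{\log\log(kr)}.$$

When $\varepsilon$ is bounded away from zero, $L=O(\log R)$. Theorem 3 then matches this bound up to the factor $\log\log(kr)$.

## 3. Conclusion

For data-independent relaxations of row-sparse PCA, a few integer variables cannot replace the semidefinite constraint. Once the ratio is well below $r/\log N$, the binary variables must carry as many bits as it takes to specify $V$ to accuracy $\sqrt{\varepsilon\log N/r}$ in the operator norm.

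The results are asymptotic, and the constants in the error terms are large. We have not closed the doubly logarithmic gap for general integer variables, or determined how their number depends on very small $\varepsilon$.

## Appendix

### A. Proof of Proposition 2.1

Let $W$ be a standard Brownian motion in $\mathbb R^{k+r}$ started at zero. For real $\tau$, let $H_\tau:=\exp(\tau\Delta/2)$, which is a finite sum on each polynomial. For a polynomial $p$, the process $M_\tau:=(H_{-\tau}p)(W_\tau)$ is a martingale. Orthogonality of Hermite polynomials gives

$$\mathbb EM_\tau^2=\sum_{j\ge0}\frac{\tau^j}{j!}\|\nabla^jp(0)\|_F^2.\tag{1}$$

Put $\nu_p(\tau):=\mathbb E(M_\tau)_-^2$. This is nondecreasing in $\tau$ by Jensen's inequality. By the Markov property,

$$\mathbb E\,\nu_{\tilde p}(\tau')=\nu_p(\tau+\tau')\qquad\text{for }\tilde p:=(H_{-\tau}p)(W_\tau+\cdot).\tag{2}$$

The next two lemmas bound derivatives in terms of negative parts, with no dependence on the dimension or the degree.

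**Lemma A.1.** Every polynomial $p$ satisfies
$$|\nabla p(0)|^2\le8p(0)^2+28\sum_{j\ge1}e^{-j/2}\nu_p(j).$$

*Proof.* Choose a unit vector $v$ with $\partial_vp(0)=|\nabla p(0)|$. Let $T:=\inf\{\tau:\langle v,W_\tau\rangle=\tau-1\}$. Its density is $h_1$, where

$$h_a(\tau):=(2\pi\tau^3)^{-1/2}\exp\big(-(1-a\tau)^2/(2\tau)\big).$$

For $a>0$, this inverse Gaussian density satisfies $\int\tau^{-1}h_a(\tau)\,d\tau=1+a$. Also, $h_1(\tau)e^{\theta(\tau-1)-\theta^2\tau/2}=h_{1-\theta}(\tau)$. The component of $W$ orthogonal to $v$ is independent of $T$. Hence, for small $\xi$,

$$\mathbb E\big[T^{-1}e^{\langle\xi,W_T\rangle-|\xi|^2T/2}\big]=2-\langle\xi,v\rangle .$$

Apply $p(\partial_\xi)$ at $\xi=0$. This is legitimate because $\mathbb E[T^{-1}e^{c(T+|W_T|)}]<\infty$ for small $c$. We obtain

$$\mathbb E[M_T/T]=2p(0)-|\nabla p(0)|.$$

Let $b_j^2:=\mathbb E[T^{-2};\,j-1<T\le j]$. Optional sampling for the submartingale $(M_\tau)_-$, followed by Cauchy–Schwarz, gives

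$$\mathbb E[(M_T)_-/T]\le\sum_{j\ge1}\mathbb E\big[(M_j)_-/T;\ j-1<T\le j\big]\le\sum_{j\ge1}b_j\,\nu_p(j)^{1/2}.$$

The function $h_0$ is the density of $g^{-2}$ for a standard Gaussian $g$, and $e^{\tau/2}h_1(\tau)=e\,h_0(\tau)$. Therefore

$$\sum_je^{j/2}b_j^2\le e^{1/2}\,\mathbb E[T^{-2}e^{T/2}]=3e^{3/2}<14.$$

It follows that $|\nabla p(0)|\le2|p(0)|+\big(14\sum_je^{-j/2}\nu_p(j)\big)^{1/2}$. Squaring proves the lemma. ∎

**Lemma A.2.** If $p$ is a polynomial with $p(0)\le0$ and $\kappa>0$, then
$$\|\nabla^2p(0)\|_F^2\le1200\,\kappa^2\sum_{j\ge0}e^{-j/2}\nu_p(j/\kappa).$$

*Proof.* Replacing $p$ by $p(\cdot/\sqrt\kappa)$ reduces the claim to $\kappa=1$. Let $a(\tau):=\mathbb EM_\tau^2$ and $S:=\sum_{j\ge1}e^{-j/2}\nu_p(j+1)$. For $\tau\le1$, Itô's isometry, Lemma A.1 and (2) give

$$a'(\tau)=\mathbb E|\nabla H_{-\tau}p(W_\tau)|^2\le8a(\tau)+28S.$$

Since $p(0)\le0$, we have $a(0)=\nu_p(0)$. Hence, by (1),

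$$\tfrac1{32}\|\nabla^2p(0)\|_F^2\le a(\tfrac14)\le e^2\nu_p(0)+\tfrac72(e^2-1)S.$$

Finally, $S=e^{1/2}\sum_{j\ge2}e^{-j/2}\nu_p(j)$, and both $32e^2$ and $112(e^2-1)e^{1/2}$ are less than $1200$. ∎

**Construction.** Let $f=\sum_jf_j$ be the Hermite decomposition of $f$ by degree, and set $p_0:=H_1\sum_{j\le D}f_j$. Let $\mathcal D_{ij}:=\partial_{u_i}\partial_{x_j}$. Take a $k\times r$ matrix $B(s)$ of independent Brownian motions, independent of $W$, and define

$$p_s:=\exp\Big(\sum_{i,j}B_{ij}(s)\mathcal D_{ij}-\frac s2\sum_{i,j}\mathcal D_{ij}^2\Big)p_0 .$$

The operators commute and the series is finite, so $dp_s=\sum_{i,j}\mathcal D_{ij}p_s\,dB_{ij}$. Put $G:=B(s_0)/\sqrt{s_0}$ and $\Lambda_Gf:=p_{s_0}(0)$. Linearity and (a) are immediate.

**Proof of (b).** Normalize $\|f\|_{L^2(\gamma)}=1$. Define

$$\Phi(\tau,s):=\mathbb E\,\nu_{p_s}(\tau),\qquad\Psi(s):=\sup_{\tau\ge0}e^{-D\tau}\Phi(\tau,s).$$

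By (1), $\Phi$ is bounded by a polynomial in $(\tau,s)$. So $\Psi$ is locally bounded.

We first show that $\Phi(\tau,0)\le\tau^D$. For $\tau\ge1$, the second moment of $(H_{-\tau}p_0)(W_\tau)$ is $\sum_{j\le D}\tau^j\|f_j\|_{L^2}^2\le\tau^D$. For $\tau\le1$, this variable differs from the nonnegative variable $\mathbb E[f(W_1)\mid W_\tau]$ by a term of second moment $\sum_{j>D}\tau^j\|f_j\|_{L^2}^2\le\tau^D$. Consequently,

$$\Psi(0)\le\sup_{\tau\ge0}(\tau e^{-\tau})^D=e^{-D}.$$

Now fix $\tau$ and write $g_s:=H_{-\tau}p_s$. The function $a\mapsto a_-^2$ has a Lipschitz derivative, so Itô's formula applies to the martingale $s\mapsto g_s(W_\tau)$:

$$\Phi(\tau,s)=\Phi(\tau,0)+\int_0^s\mathbb E\Big[\mathbf 1_{\{g_{s'}(W_\tau)<0\}}\sum_{i,j}\big(\mathcal D_{ij}g_{s'}(W_\tau)\big)^2\Big]ds'.$$

The inner sum is at most $\frac12\|\nabla^2g_{s'}(W_\tau)\|_F^2$. Apply Lemma A.2 to $g_{s'}(W_\tau+\cdot)$ with $\kappa=4D$, and use (2). The integrand is then at most

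$$9600D^2\sum_{j\ge0}e^{-j/2}\,\Phi\Big(\tau+\frac j{4D},s'\Big)\le9600D^2e^{D\tau}\Psi(s')\sum_{j\ge0}e^{-j/4}.$$

Thus $\Psi(s)\le e^{-D}+5\cdot10^4D^2\int_0^s\Psi$. Grönwall's inequality gives $\Psi(s_0)\le e^{-D/2}$. This proves (b), since $\mathbb E(\Lambda_Gf)_-^2=\Phi(0,s_0)$. ∎

### B. Proof of Proposition 2.2

For the width bound, it suffices to treat a finite nonempty set $\mathcal S\subseteq\mathcal P\cap\mathrm{St}\cap\mathbb B(U,\delta)$.

**Local slacks.** For all vectors $y$ and $x'$, the affine function

$$V\mapsto|y|^2+(1+\varepsilon)|x'|^2-2y^\top Vx'$$

is nonnegative on $\mathcal P$. On $\mathrm{St}$ it equals $|y-Vx'|^2+\varepsilon|x'|^2$. Take $x'=x/\sqrt r$ and $y=Ux'+\delta u/\sqrt k$, and divide by $3\delta^2$. At $V\in\mathcal S$ the value is

$$\varphi_V(u,x):=\frac1{3\delta^2}\left(\Big|\frac{\delta u}{\sqrt k}-\frac{(V-U)x}{\sqrt r}\Big|^2+\frac{\varepsilon|x|^2}r\right).$$

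Let $\omega:=|u|^2/k+|x|^2/r$. Since $\|V-U\|\le\delta$ and $\varepsilon\le\delta^2$,

$$0\le\varphi_V\le\omega,\qquad\mathbb E_\gamma\varphi_V\le1,\qquad\|\omega\|_{L^2(\gamma)}\le2\sqrt3.$$

**Factorization.** A second-order cone of dimension $m\ge3$ can be described by $m-2$ three-dimensional ones. Each of those is isomorphic to the cone of $2\times2$ positive semidefinite matrices. So $\mathcal P$ has a lift with at most $N$ semidefinite blocks of order at most two.

Restrict the lift to the affine hull of its feasible set. Compress each block to its range at a relative interior point. The resulting system is strictly feasible, so conic duality holds with attainment. Fix a lift of each $V\in\mathcal S$, and regard the nonnegative constant in a dual certificate as one more block. With $N':=N+1$, we obtain

$$\varphi_V(u,x)=\sum_{j=1}^{N'}\langle Z_j(V),Y_j(u,x)\rangle,\qquad Z_j(V)\succeq0,\quad Y_j(u,x)\succeq0.\tag{3}$$

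Choose $Y(u,x)$ of least Euclidean norm among the solutions of these finitely many equations. This choice is Borel measurable, being the pointwise limit of the ridge-regularized least-squares solutions over the cone, which are continuous in $(u,x)$.

**Rescaling.** Compress block $j$ to the sum of the ranges of the matrices $Z_j(V)$, $V\in\mathcal S$. Choose a matrix of largest determinant in their convex hull. Apply a congruence that makes it the identity, and apply the dual congruence to $Y_j$.

First-order optimality of the determinant gives $\mathrm{Tr}\,Z_j(V)\le2$. Since the identity lies in the convex hull, (3) gives $\mathrm{Tr}\,Y_j\le\max_V\varphi_V\le\omega$. Pad all blocks with zeros to order two.

**Applying the functional.** Take $D=\lceil40t\rceil$ in Proposition 2.1. Let $\mathcal U$ consist of $16N'$ equally spaced unit vectors in $\mathbb R^2$. Consider the $32N'^2$ functions

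$$v^\top Y_jv\quad\text{and}\quad\omega-v^\top Y_jv\qquad(j\le N',\ v\in\mathcal U).$$

Each lies between $0$ and $\omega$. Let $\eta$ be the sum of $(\Lambda_Gf)_-$ over these functions. By (b),

$$3N'\,\mathbb E\eta\le192\sqrt3\,N'^3e^{-D/4}\le1.\tag{4}$$

Let $X_j:=\Lambda_GY_j$, applied entrywise. By (a), $\Lambda_G\omega=2$. Thus $-\eta\le v^\top X_jv\le2+\eta$ for $v\in\mathcal U$. Replacing any unit vector by the nearest point of $\mathcal U$ changes this quadratic form by at most $\|X_j\|/(2N')$. Therefore

$$\|X_j\|\le2(2+\eta),\qquad\lambda_{\min}(X_j)\ge-\eta-\frac{2+\eta}{N'}.$$

By (3), $\Lambda_G\varphi_V\ge-4-3N'\eta$ for all $V\in\mathcal S$ simultaneously. On the other hand, (a) gives

$$\Lambda_G\varphi_V\le1-\frac{2\sqrt{s_0}}{3\delta\sqrt{kr}}\langle G,V-U\rangle .$$

Combine the two inequalities, maximize over $V$, and take expectations using (4). This yields

$$\mathrm w(\mathcal S)\le9\delta\sqrt{kr/s_0}\le C\delta\sqrt{krt}.$$

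**Covering.** We use Sudakov's inequality and its dual (Ledoux and Talagrand, 1991, Section 3.3):

- A set of Gaussian width $\mathrm w$ is covered by $2^{C\mathrm w^2/a^2}$ Frobenius balls of radius $a$.
- A Frobenius ball of radius $a$ is covered by $2^{Ca^2(\mathbb E\|G\|)^2/b^2}$ operator norm balls of radius $b$.

Take $a=\delta\sqrt t$ and $b=\delta\sqrt{t/r}$. Since $\mathbb E\|G\|\le2\sqrt k$, both exponents are at most $Ckr$. ∎

### C. Proof of Theorem 2

**Lemma C.1.** Let $0<\delta\le1$. Covering $\mathrm{St}$ requires at least $6^{-kr}\delta^{-n}$ balls of radius $\delta$. Covering a subset of $\mathrm{St}$ that contains a basis of every $r$-dimensional subspace requires at least $6^{-kr}\delta^{-r(k-r)}$.

*Proof.* Every matrix in $\mathbb B(0,1)$ equals $VS$, with $V$ in the set being covered and $\|S\|\le1$. In the first case, polar decomposition lets us take $S$ symmetric, so $S$ ranges over a space of dimension $a=r(r+1)/2$. In the second case, take $a=r^2$.

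The unit ball of that space contains a $\delta$-net of size at most $(3/\delta)^a$. Hence a cover by $m$ balls yields a cover of $\mathbb B(0,1)$ by $m(3/\delta)^a$ balls of radius $2\delta$. Comparing volumes gives $m(3/\delta)^a(2\delta)^{kr}\ge1$. The claim follows since $a\le kr$. ∎

Put $\theta:=\sqrt{t/r}<1$ and $\delta_*:=\theta\sqrt\varepsilon=2^{-L/2}<1$. Let $J\ge0$ be the least integer with $\sqrt\varepsilon\,\theta^{-J}\ge1$. Then $\delta_*\theta^{-J}<1$, so

$$J<\frac L{\log(r/t)}\le\frac L{\log R}.$$

For a piece $\mathcal P$, start from the ball $\mathbb B(0,\sqrt\varepsilon\,\theta^{-J})$, which contains $\mathrm{St}$. Apply Proposition 2.2 successively to every ball at the radii $\sqrt\varepsilon\,\theta^{-J},\dots,\sqrt\varepsilon$. This covers $\mathcal P\cap\mathrm{St}$ by $2^{C(J+1)kr}$ balls of radius $\delta_*$. By Lemma C.1,

$$m\,2^{C(J+1)kr}\ge6^{-kr}\,2^{nL/2}.$$

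Take logarithms and use $L\ge\log R$. The second statement follows in the same way. ∎

### D. Proof of Theorem 3

The assumption $R\ge2$ gives $t\le r/2$ and $\delta<1$. Also, $\log(1/\delta)=L/2+O(1)$.

**The polytopes.** By Ben-Tal and Nemirovski (2001), there is a polytope $\mathcal E_m$ between the Euclidean unit ball of $\mathbb R^m$ and its double, with a linear formulation of size $O(m)$.

Split the $r$ columns into at most $7r/t$ groups of size at most $\lceil t/6\rceil$. For each group $I$, take a $\frac12$-net of the unit sphere of $\mathbb R^I$ with at most $5^{|I|}\le5\sqrt N$ points. Define $\mathcal L_m$ to be the set of $E\in\mathbb R^{m\times r}$ with $E_Ix\in\mathcal E_m$ for all groups $I$ and all net points $x$.

Clearly $\mathbb B(0,1)\subseteq\mathcal L_m$. Conversely, $E\in\mathcal L_m$ has $\|E_I\|\le4$ for every group. So $\|E\|^2\le\sum_I\|E_I\|^2\le\lambda^2$. The formulation has size $O(mr\sqrt N)$.

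**Encoding.** By the principal-angle description of subspaces (Edelman, Arias and Smith, 1998), every $V\in\mathrm{St}$ can be written as

$$V=\exp\begin{pmatrix}0&-\Xi^\top\\ \Xi&0\end{pmatrix}\begin{pmatrix}e^{\Theta}\,\mathrm{diag}(\pm1,1,\dots,1)\\0\end{pmatrix}.$$

Here $\Xi\in\mathbb R^{(k-r)\times r}$ has $\|\Xi\|\le\pi/2$, and $\Theta$ is skew-symmetric of order $r$ with $\|\Theta\|\le\pi$. Together they have exactly $n$ free entries.

Let $h$ be the largest power of two not exceeding $c\delta/\sqrt k$. Round the free entries to adjacent multiples of $h$, independently and without bias. A matrix with at most $k$ rows and columns, and with independent centered entries bounded by $h$, has expected norm at most $Ch\sqrt k$ (Vershynin, 2018, Theorem 4.4.5). Apply this to the errors in $\Xi$ and in the upper triangle of $\Theta$. For small $c$, some rounding changes $\Xi$ and $\Theta$ by at most $\delta/4$ each. The exponential is 1-Lipschitz on skew-symmetric matrices, so $V$ changes by at most $\delta/2$.

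Write the rounded entries as $hm_1,\dots,hm_n$ with $m_i\in\mathbb Z$. By Cauchy–Schwarz,

$$\sum_i|m_i|\le n+C\sqrt{nr}/h\le Ckr/\delta.$$

Encode each $m_i$ by its sign, the lowest $\lceil\log(1/\delta)\rceil$ bits of $|m_i|$, and the remaining quotient in unary with a terminating bit. This takes at most $n\log(1/\delta)+Ckr$ bits in total.

For $V\in\mathcal F$, also record the sign in the displayed representation and $k$ row indices containing the support. Since $N\ge d$, the indices take $k\lceil\log d\rceil\le2kr$ bits. After padding, the code $z$ has a fixed length $q\le nL/2+Ckr$.

**Decoding by linear constraints.** Using truncated Taylor series, we can compute from $z$ the indicator $\zeta$ of the recorded rows and a dyadic matrix $U$ supported on them with $\|V-U\|\le\delta$. The running time is polynomial in $d$ and $\log(2/\delta)$. On malformed codes the output may be arbitrary.

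Hence a polynomial-size circuit of AND and NOT gates computes $\zeta$ and the bits of $U$. We use the standard linear simulation of circuits (Valiant, 1982). A NOT gate is the equation $g=1-a$, and an AND gate is the system

$$0\le g,\qquad g\le a,\qquad g\le b,\qquad g\ge a+b-1.$$

Once $z$ is binary, these constraints force every gate to its correct value. So the gate variables can be continuous.

The product of an output bit with an entry $V_{ij}\in[-1,1]$, or with another bit, is likewise described exactly by four linear inequalities. Thus (MILP) becomes linear. Its size is $\sqrt N$ times a polynomial in $d$ and $\log(2+1/\varepsilon)$, which is at most $N$ by assumption.

**Correctness.** Put $E:=V-U$ and $X:=I_r-U^\top V-V^\top U+U^\top U$. Then

$$V^\top V-I_r=E^\top E-X.$$

If $V\in\mathcal F$ and $z$ is its code, then $\|E\|\le\delta$ and $\|X\|=\|E^\top E\|\le\delta^2$. So $V\in\mathcal M$.

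Conversely, for any $z$, a feasible $V$ has at most $k$ nonzero rows and satisfies

$$\|V^\top V-I_r\|\le\delta^2\lambda^2+\delta^2\lambda\le\varepsilon.$$

By Ky Fan's inequality, every $Y\in\mathbb R^{d\times r}$ with at most $k$ nonzero rows satisfies

$$\mathrm{Tr}(Y^\top AY)\le\|Y\|^2\,\mathrm{opt}^{\mathcal F}(A).\tag{5}$$

Hence $\mathcal M$ is a $(1+\varepsilon)$-relaxation.

Finally, the objective

$$2\,\mathrm{Tr}(U^\top AV)-\mathrm{Tr}(U^\top AU)=\mathrm{Tr}(V^\top AV)-\mathrm{Tr}(E^\top AE)$$

is linear in the product variables, and it is at most $(1+\varepsilon)\,\mathrm{opt}^{\mathcal F}(A)$. At an optimal $V\in\mathcal F$ with its own code, (5) applied to $E$ shows that it is at least $(1-\delta^2)\,\mathrm{opt}^{\mathcal F}(A)$. ∎

### E. Proof of Theorem 4

We use the following theorem of Reis and Rothvoss (2023).

> Let $Q$ be a convex body and $\Gamma$ a full-rank lattice in $\mathbb R^a$. Let $\mu$ be the least number with $\Gamma+\mu Q=\mathbb R^a$. Then there is an orthogonal projection $\Pi$ of some rank $j\ge1$ such that $\Pi\Gamma$ is a lattice and
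> $$\mathrm{vol}_j(\mu\,\Pi Q)\le(C\log^32a)^j\det(\Pi\Gamma).$$

Set the last $d-k$ rows of $\mathcal M$ to zero. Let $\mathcal X\subseteq\mathrm{St}$ be a finite $(3/\sqrt R)$-net, and fix a feasible lift $(V,w,z)$ of each of its points.

Let $S$ be a nonempty set of the integer vectors $z$ that occur. Define $\mathcal P_S$ by replacing the condition $z\in\mathbb Z^q$ with $z\in\mathrm{aff}(S)$. This is a continuous formulation of size $N$. Call $S$ *good* if $\|V\|\le3\sqrt{1+\varepsilon}$ on $\mathcal P_S$.

**Claim.** If $S$ has affine dimension $a$, it can be partitioned into at most $\beta^a$ good sets, where $\beta:=C\log^3(q+2)$.

*Proof.* We use induction on $a$. Singletons are good. For $a\ge1$, translate by an integer vector so that $0\in S$. Put $Q:=\mathrm{conv}(S)$ and $\Gamma:=\mathbb Z^q\cap\mathrm{span}(S)$, and define $\mu$ as above.

Suppose first that $\mu\le\frac12$, and let $(V,w,z)$ be feasible for $\mathcal P_S$. Since $-z/2\in\Gamma+Q/2$, some $z'\in Q$ has $(z+z')/2\in\Gamma$. A convex combination of the fixed lifts gives a point $(V',w',z')$ satisfying the continuous constraints, with $\|V'\|\le1$. The midpoint of the two points is integer feasible. Hence $\|V\|\le2\sqrt{1+\varepsilon}+1$, and $S$ is good.

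Now suppose that $\mu>\frac12$, and take $\Pi$ from the theorem. We count lattice points as in the algorithm of Reis and Rothvoss, following Dadush (2012). The set $\mu\,\Pi Q$ contains a measurable fundamental domain of $\Pi\Gamma$. Its translates by the points of $\Pi S$ are disjoint and lie in $(1+\mu)\Pi Q$. Thus

$$|\Pi S|\le\frac{3^j\,\mathrm{vol}_j(\mu\,\Pi Q)}{\det(\Pi\Gamma)}\le\beta^j.$$

Each fiber of $\Pi$ in $S$ has affine dimension at most $a-j$. Applying the induction hypothesis to the fibers proves the claim. ∎

Consequently, $\mathcal X$ is covered by at most $\beta^q$ many $(N,\varepsilon')$-pieces, where $\varepsilon':=9(1+\varepsilon)$. Apply Proposition 2.2 with $U=0$ and $\delta=\sqrt{\varepsilon'}$. Each piece meets $\mathrm{St}$ in a set covered by $2^{Ckr}$ balls of radius $3/\sqrt R$. Doubling the radii gives a cover of $\mathrm{St}$.

For $R$ larger than an absolute constant, Lemma C.1 now gives

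$$q\log\beta\ge\frac n2\log R-Ckr\ge\frac{kr\log R}{16}.$$

If $q\le(kr)^2$, then $\log\beta\le C\log\log(kr)$, and the theorem follows. Otherwise $q>(kr)^2\ge kr\log R$, since $R\le r$. ∎

## References

- Barak, B., Hopkins, S., Kelner, J., Kothari, P., Moitra, A., and Potechin, A. A nearly tight sum-of-squares lower bound for the planted clique problem. *SIAM J. Comput.*, 2019.
- Ben-Tal, A. and Nemirovski, A. On polyhedral approximations of the second-order cone. *Math. Oper. Res.*, 2001.
- Briët, J., Dadush, D., and Pokutta, S. On the existence of 0/1 polytopes with high semidefinite extension complexity. *Math. Program.*, 2015.
- Cevallos, A., Weltge, S., and Zenklusen, R. Lifting linear extension complexity bounds to the mixed-integer setting. *SODA*, 2018.
- Chan, S. O., Lee, J. R., Raghavendra, P., and Steurer, D. Approximate constraint satisfaction requires large LP relaxations. *J. ACM*, 2016.
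- Dadush, D. *Integer Programming, Lattice Algorithms, and Deterministic Volume Estimation*. PhD thesis, Georgia Tech, 2012.
- Dey, S. S., Molinaro, M., and Wang, G. Solving sparse principal component analysis with global support. *Math. Program.*, 2023.
- Edelman, A., Arias, T. A., and Smith, S. T. The geometry of algorithms with orthogonality constraints. *SIAM J. Matrix Anal. Appl.*, 1998.
- Fawzi, H. On polyhedral approximations of the positive semidefinite cone. *Math. Oper. Res.*, 2021.
- Ghosh, M. Random harmonics and LP integrality gaps for polynomial optimization on the sphere. arXiv:2611.08836, 2026.
- Gouveia, J., Parrilo, P. A., and Thomas, R. R. Lifts of convex sets and cone factorizations. *Math. Oper. Res.*, 2013.
- Hildebrand, R., Weismantel, R., and Zenklusen, R. Extension complexity lower bounds for mixed-integer extended formulations. *SODA*, 2017.
- Klartag, B. and Regev, O. Quantum one-way communication can be exponentially stronger than classical communication. *STOC*, 2011.
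- Ledoux, M. and Talagrand, M. *Probability in Banach Spaces*. Springer, 1991.
- Lubin, M., Vielma, J. P., and Zadik, I. Mixed-integer convex representability. *Math. Oper. Res.*, 2022.
- Reis, V. and Rothvoss, T. The subspace flatness conjecture and faster integer programming. *FOCS*, 2023.
- Schade, J., Sinha, M., and Weltge, S. Lower bounds on the complexity of mixed-integer programs for stable set and knapsack. *IPCO*, 2024.
- Song, D. and Parrilo, P. A. On approximations of the PSD cone by a polynomial number of smaller-sized PSD cones. *Math. Program.*, 2023.
- Valiant, L. G. Reducibility by algebraic projections. *Enseign. Math.*, 1982.
- Vershynin, R. *High-Dimensional Probability*. Cambridge University Press, 2018.
- Wang, C. Tight bounds on the randomized communication complexity of Vector-in-Subspace. arXiv:2610.30052, 2026.
- Wang, G. and Dey, S. Upper bounds for model-free row-sparse principal component analysis. *ICML*, 2020.
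- Yannakakis, M. Expressing combinatorial optimization problems by linear programs. *J. Comput. Syst. Sci.*, 1991.
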